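# Abel–Borel summability of the replica series for one-dimensional directed polymers with general initial data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the integer replica moments of the continuum directed polymer, known as functions of the disorder strength κ, determine the law of its free energy. The initial condition is any deterministic nonnegative measure growing more slowly than every function $e^{ay^2}$. The observable is any nonnegative linear functional of the partition function with compact support at positive times, so several endpoints and several times are allowed. Each order in κ is a polynomial in the number of replicas. We continue these polynomials and show that the resulting series is summable to the exact answer at every κ > 0, by a Borel integral with an Abel convergence factor. The complex moments and the Laplace transform of the partition function are also shown to be holomorphic for Re κ > 0. The proof uses no exact solution. It replaces complex disorder by a control problem for the phase of the partition function.

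**Contents**

I. Introduction
II. Mapping to a controlled heat equation
III. Replica series and the free energy distribution function
IV. Conclusions
Appendix A: Random propagators
Appendix B: Control of the phase
Appendix C: Summation of the series

## I. Introduction

Consider an elastic line at inverse temperature β in a Gaussian δ-correlated potential of strength $u$. With length measured in units of β, its partition function solves the Itô equation

$$\partial_tZ=\tfrac12\partial_x^2Z+\sqrt\kappa\,\xi Z,\qquad \kappa=\beta^3u, \tag{1}$$

where ξ is space-time white noise. The free energy is proportional to $\log Z$, which solves the KPZ equation.

The integer moments of $Z$ are matrix elements of the semigroup of attractive δ-interacting bosons [1,2]. Dotsenko [3] and Calabrese, Le Doussal and Rosso [4] summed these moments over the Bethe spectrum and obtained the Tracy–Widom law. The step from moments to a distribution was formal. The $N$-th moment grows like $e^{cN^3}$, so the generating series diverges, and, as emphasized in [3], the continuation to complex $N$ is ambiguous.

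Much has since been made rigorous. The point-to-point distribution was obtained by other methods [5,6]. The Bethe eigenfunctions are complete (see [7] and the references there). For certain integrable $q$-deformations the moment series converges and the replica calculation becomes a proof [8]. Tsai [9], in two dimensions, and Parekh, in the one-dimensional work discussed there, characterize the whole stochastic flow by independent increments and by its low moments on all time intervals. Short-time expansions of the height distribution have been derived from exact formulas [10]. To our knowledge, none of these results recovers the law of a general observable of (1) from the integer moments of that observable. This is the problem solved here.

Let the initial condition ϱ be a nonzero nonnegative measure with

$$\int e^{-ay^2}\varrho(dy)<\infty\quad\text{for all }a>0 .$$

Point, flat and half-flat data, and a fixed sample of exponentiated Brownian motion, are included. Let μ be a nonzero finite nonnegative measure with compact support in $(0,1]\times\mathbb R$. By diffusive scaling, a longer polymer corresponds to a larger κ. We study

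$$\mathcal Z=\int Z\,d\mu ,$$

with μ normalized so that $\mathbf E\mathcal Z=1$. For integer $N\ge0$ the replica partition function is entire in κ:

$$\mathbf E\mathcal Z^N=\Big\langle\exp\Big(\kappa\sum_{i<j}\mathcal L_{ij}\Big)\Big\rangle=\sum_{n\ge0}a_n(N)\kappa^n . \tag{2}$$

Here $\mathcal L_{ij}$ are the intersection local times of $N$ independent free paths with the given boundary conditions. As shown in Sec. III, $a_n(N)$ is a polynomial in $N$ of degree at most $2n$. For $F$ holomorphic near 1, put

$$a_n[F]=\sum_{l=0}^{2n}\frac{F^{(l)}(1)}{l!}\sum_{N=0}^{l}(-1)^{l-N}\binom lN a_n(N). \tag{3}$$

Only integer moments enter (3). For $F(z)=z^N$ with complex $N$, it is Newton's formula for the polynomial $a_n(N)$.

**Theorem.** *Let ϱ and μ be as above. Let $F$ be holomorphic for $\operatorname{Re}z>0$, with $|F(z)|\le C(|z|+|z|^{-1})^D$ for some integer $D\ge0$. Put $\Phi(\kappa)=\mathbf EF(\mathcal Z)$.*

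*(i) Φ extends holomorphically to $\operatorname{Re}\kappa>0$.*

*(ii) There is $C$ such that, for all $n\ge0$ and all $\kappa\neq0$ with $\operatorname{Re}\kappa\ge|\kappa|^{4/3}$,*

$$\Big|\Phi(\kappa)-\sum_{j<n}a_j[F]\kappa^j\Big|\le C^{n+1}n!\,|\kappa|^n . \tag{4}$$

*(iii) The series $B(\tau)=\sum_n a_n[F]\tau^n/n!$ converges near zero and continues analytically along $[0,\infty)$, where $|B(\tau)|\le Ce^{C\tau^3}$. For every $\kappa>0$,*

$$\mathbf EF(\mathcal Z)=\lim_{\delta\downarrow0}\frac1\kappa\int_0^\infty e^{-\tau/\kappa-\delta\tau^4}B(\tau)\,d\tau . \tag{5}$$

*In particular, Φ is the only function satisfying (i) and (ii).*

The theorem applies to $z^N$ for all complex $N$, to the powers of $\log z$, and to $e^{-sz}$ for $s\ge0$, which is the generating function of [3].

**Corollary.** *Under the same assumptions, the numbers $a_n(N)$, with $n$ and $N$ nonnegative integers, determine the law of $\mathcal Z$ at every κ > 0. If two pairs $(\varrho,\mu)$ give the same integer moments on an interval of values of κ, they give the same law for all κ. Likewise, the mixed integer moments of $Z(t_1,x_1),\dots,Z(t_k,x_k)$, as functions of κ, determine their joint law.*

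The main work is to construct Φ at complex κ. Substituting a complex κ into (1) does not do this, since $Z$ then leaves the domain of $F$. In Sec. II we keep $Z$ inside a cone by an imaginary feedback potential and estimate the cost of that potential. Section III passes from a circle to the line and derives the theorem. The supporting estimates are proved in the Appendices.

Several ingredients are borrowed. The variational formula is due to Boué, Budhiraja and Dupuis [11]; its use to bound functional integrals follows Barashkov and Gubinelli [12]. Singular drifts that keep a stochastic heat equation away from a barrier were studied by Mueller and Pardoux [13]. Appendix C is a variant of the Watson–Nevanlinna–Sokal argument [14].

## II. Mapping to a controlled heat equation

In this section space is a circle $\mathbb T$ of large length $R$, and times lie in $[0,1]$. We write $\|\cdot\|$ for the space-time $L^2$ norm and $\|\cdot\|_q$ for the $L^q$ norm over the disorder. Constants $c,C>0$ never depend on $R$. They may depend on a fixed upper bound for $|\kappa|$.

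Let $P_{s,t}(y,x)$ be the heat kernel, viewed also as an operator from time $s$ to time $t$. A *propagator* is a continuous complex kernel $G$ that satisfies the Chapman–Kolmogorov identity and has

$$K(G)=\sup_{s<t,\,y,\,x}\frac{|G_{s,t}(y,x)/P_{s,t}(y,x)-1|}{(t-s)^{1/8}}<\infty .$$

A real propagator is strictly positive, by composition over short intervals. For a potential $u\in L^2$, let $G^u=G+GuG+GuGuG+\cdots$ be the time-ordered Dyson series. It converges by (A.1).

**Lemma 1** (Appendix A). *(a) The fundamental solution of (1) on $\mathbb T$, with $\sqrt\kappa$ replaced by $b\in\mathbb C$, is a propagator depending holomorphically on $b$. Its constant $K_b$ satisfies*

$$\|K_b\|_q\le C\sqrt q\,|b|\,R^{14/q}\qquad(q\ge224,\ q|b|^2\le1).$$

*(b) Let $G$ be this propagator for $b=\sqrt{\kappa_0}>0$. There are finite-dimensional spaces $V_m\subset L^2$ of bounded real functions, and constants $c_m$, with the following properties. Let $\xi_m$ be a standard Gaussian vector in $V_m$, independent of ξ, and let $g_m=\sqrt{\kappa_1}\,\xi_m-\kappa_1c_m/2$ with $\operatorname{Re}\kappa_1>0$. Then*

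$$\mathbf EK(G^{g_m})^{30}\le C(\kappa_0+|\kappa_1|)^{15}R^{1/4}. \tag{6}$$

*For real $\kappa_1$, the kernels $G^{g_m}/P$ converge in mean square, pointwise and boundedly, to the normalized fundamental solution of strength $\kappa_0+\kappa_1$.*

We now define the feedback. For $z$ in the cone $|\arg z|<\pi/4$, let $d=\pi/4-|\arg z|$. For $0<\theta\le1/2$, put $\eta=c_0\theta/\log R$, where $c_0$ is a small absolute constant, and set

$$k(z)=-\operatorname{sgn}(\arg z)\,\eta\,\big((\eta/d)^{15}-1\big)_+ . \tag{7}$$

The potential $ik(Z)$ turns $Z$ away from the boundary of the cone. The next estimate is deterministic. It says that this costs only a small fraction of the squared norm of any real potential that is present.

**Lemma 2** (Appendix B). *Let $G$ be a propagator, $K=K(G)$, and let $p\in L^2$ be real. Let $Z$ be continuous on $[t_*,T]\times\mathbb T$, with values in the cone and $|\arg Z(t_*,\cdot)|\le\pi/8$. Suppose that $Z(t)=G^u_{s,t}Z(s)$ for $s<t$, where $u=p+ik(Z)$. Then*

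$$\|k(Z)\|^2\le\theta^2\|p\|^2+CR\,\eta^{-28}K^{30}. \tag{8}$$

*Moreover, $d(Z)$ has a positive lower bound that depends only on $\|p\|$, $K$, $\eta$ and $R$.*

Let $F$ be holomorphic in the right half-plane with $|F|\le1$. Start (1) at time $t_*$ from a continuous nonvanishing $Z_*$ with $|\arg Z_*|\le\pi/8$. Define

$$\phi_\kappa(t_*,a,Z_*)=\mathbf EF\Big(a+\int_{t>t_*}Z\,d\mu\Big).$$

Here $|\arg a|\le\pi/8$, and $a=0$ is allowed when μ charges $\{t>t_*\}$. To continue φ in κ, we split $\kappa=\kappa_0+\kappa_1$ with $\kappa_0>0$ and average first over the noise of strength $\kappa_0$.

For this noise put

$$\Psi(g)=\mathbf E\Big[F\Big(a+\int_{t>t_*}Z\,d\mu\Big)\exp\Big(\frac{\int g\xi}{\sqrt{\kappa_0}}-\frac{\int g^2}{2\kappa_0}\Big)\Big].$$

This is an entire function of the complex potential $g$, and

$$|\Psi(g)|\le e^{\|\operatorname{Im}g\|^2/2\kappa_0}. \tag{9}$$

For real $g$, the Cameron–Martin formula identifies $\Psi(g)$ with the value of φ when $g$ is added to the potential.

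**Lemma 3.** *For bounded complex $g$ and bounded real $p$,*

$$\log|\Psi(g+p)|\le\frac{\theta^2\|p\|^2+CR\,\eta^{-28}\,\mathbf EK(G^g)^{30}}{\kappa_0}. \tag{10}$$

*Proof.* Solve

$$\partial_tZ=\tfrac12\partial_x^2Z+\big(\sqrt{\kappa_0}\,\xi+g+p+ik(Z)\big)Z,\qquad Z(t_*)=Z_*,$$

up to the first time $T_n$ at which $\min_xd(Z)=1/n$, with $T_n=1$ if there is none. Cutting off $k$ beyond this level makes the nonlinearity globally Lipschitz, so the solution exists and is unique. By the stochastic Fubini theorem it is propagated by $(G^g)^{p+ik}$.

The solution cannot vanish before $T_n$. Indeed, over a short interval this kernel is $P(1+o(1))$, and a heat average of values in the cone is comparable to the average of their moduli. Lemma 2 now shows that $T_n=1$ for all large $n$, almost surely.

Let $\psi_t$ denote $\Psi(g+p)$ for the problem restarted at time $t$ from $Z(t)$ and the accumulated value of $a$. Put

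$$\mathcal E_t(\zeta)=\exp\Big(-\frac{\zeta}{\sqrt{\kappa_0}}\int^t k\xi-\frac{\zeta^2}{2\kappa_0}\int^t k^2\Big).$$

We claim that

$$\Psi(g+p)=\mathbf E\big[\psi_{T_n}\mathcal E_{T_n}(i)\big]. \tag{11}$$

Regard $k$, stopped at $T_n$, as a fixed bounded adapted process. Take $s<s'$, condition on the past of $s$ with $T_n>s$, and let $S=s'\wedge T_n$. On $[s,S]$ let $Z^\zeta$ solve the linear equation from $Z(s)$, with additional potential $\operatorname{Re}g+p+\zeta(\operatorname{Im}g+k)$. Define $\psi^\zeta$ from $Z^\zeta$ and the deterministic potential $\operatorname{Re}g+p+\zeta\operatorname{Im}g$. For real ζ, Girsanov's theorem and the Markov property give

$$\psi_s^\zeta=\mathbf E\big[\psi_S^\zeta\,\mathcal E_S(\zeta)/\mathcal E_s(\zeta)\,\big|\,\mathcal F_s\big].$$

For any bounded potential $v$, the Dyson series gives

$$|G^v-G^{\operatorname{Re}v}|\le\big(e^{(s'-s)\sup|\operatorname{Im}v|}-1\big)G^{\operatorname{Re}v}.$$

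Hence $Z^\zeta$ stays in the right half-plane for $|\zeta|<2$, provided $s'-s$ is below a deterministic threshold. Both sides of the identity are then holomorphic in ζ, so it holds at $\zeta=i$. Iterating along a time grid proves (11).

Now $|\mathcal E_t(i)|\le e^{\|k\|^2/2\kappa_0}$ and $|\psi_1|\le1$, while (9) bounds $\psi_t$ uniformly. If the exponential is integrable, dominated convergence gives

$$|\Psi(g+p)|\le\mathbf Ee^{\|k\|^2/2\kappa_0}.$$

To bound the right side we use the formula [11]

$$\log\mathbf Ee^{J(\xi)}=\sup_h\mathbf E\big[J(\xi+h)-\tfrac12\|h\|^2\big],$$

valid for bounded measurable $J$, with the supremum over real adapted $h$ of bounded norm. Take $J=\|k1_{t\le T_n}\|^2/2\kappa_0$. The shift by $h$ replaces $p$ by $p+\sqrt{\kappa_0}h$. We apply (8) with the unshifted propagator $G^g$. The resulting term $\theta^2\|h\|^2$ is absorbed by $\frac12\|h\|^2$. Monotone convergence in $n$ gives the integrability and (10). ∎

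The remaining variance $\kappa_1$ is complex. On a finite-dimensional real Euclidean space $V$, define

$$\mathcal N_\kappa(dx)=(2\pi\kappa)^{-\dim V/2}e^{-\|x\|^2/2\kappa}dx .$$

Its total variation grows exponentially with the dimension. The following bound avoids this loss.

**Lemma 4.** *Let Ψ be entire on $V+iV$, with $|\Psi(g)|\le Ae^{A\|\operatorname{Im}g\|^2}$ for some $A$. Let $\operatorname{Re}\kappa>0$, $w=\operatorname{Re}(1/\kappa)$, and let $\xi_V$ be a standard Gaussian vector in $V$. Then*

$$\log\Big|\int_V\Psi\,d\mathcal N_\kappa\Big|\le\mathbf E\sup_{p\in V}\Big[\log|\Psi(\sqrt\kappa\,\xi_V+p)|-\frac w2\|p\|^2\Big]. \tag{12}$$

*Proof.* The function $f_t(g)=\int\Psi(g+x)\,\mathcal N_{(1-t)\kappa}(dx)$ solves $\partial_tf+\frac\kappa2\Delta f=0$. It obeys a bound of the same form as Ψ, uniformly in $t\in[0,1]$. We may assume $f_0(0)\neq0$.

Let $W$ be Brownian motion in $V$, and put $m=\nabla f_t/f_t$. Solve

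$$g_t=\sqrt\kappa\,W_t+p_t,\qquad \dot p_t=w^{-1}\operatorname{Re}m(g_t),\qquad p_0=0,$$

until $g_t$ escapes to infinity or approaches a zero of $f_t$. By Itô's formula, the process

$$Y_t=\log|f_t(g_t)|-\frac w2\int_0^t\|\dot p\|^2$$

has drift $\|\operatorname{Re}m\|^2/2w-\frac12\operatorname{Re}(\kappa\,m\cdot m)$. This is nonnegative, as one sees by completing the square in $\operatorname{Im}m$.

Since $p$ is real, $Y_t\le A'(1+\sup\|W\|^2)-\frac w2\int_0^t\|\dot p\|^2$. Thus $Y$ has an integrable upper bound, and it tends to $-\infty$ along the localizing times if either kind of breakdown occurs. The reverse Fatou lemma excludes breakdown and gives $Y_0\le\mathbf EY_1$. Finally, $\int_0^1\|\dot p\|^2\ge\|p_1\|^2$. ∎

**Proposition 5.** *The function $\phi_\kappa$ extends holomorphically to $\operatorname{Re}\kappa>0$. With $\epsilon=\cos\arg\kappa$,*

$$\log|\phi_\kappa|\le CR^{3/2}|\kappa|^{14}\epsilon^{-29}, \tag{13}$$

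*uniformly in $t_*$, $a$, $Z_*$ and μ. The extension is jointly holomorphic in κ and in any parameter on which $a$ and $Z_*$ depend holomorphically. The extension and the bound also hold when $t_*=0$ and $Z_*$ is a nonzero finite nonnegative measure.*

*Proof.* Fix $\kappa_0>0$. The functions

$$\kappa_1\longmapsto\int_{V_m}\Psi(x-\kappa_1c_m/2)\,\mathcal N_{\kappa_1}(dx)$$

are holomorphic for $\operatorname{Re}\kappa_1>0$, jointly with any parameter. By Lemma 1(b), they converge to $\phi_{\kappa_0+\kappa_1}$ for real $\kappa_1$.

Choose $\theta\le1/2$ with $\theta^2\le\frac12\kappa_0\operatorname{Re}(1/\kappa_1)$. Insert (10) into (12). The terms containing $p$ have a nonpositive sum. By (6), the logarithms of the moduli of these functions are at most

$$CR^{5/4}\eta^{-28}(\kappa_0+|\kappa_1|)^{15}/\kappa_0,$$

uniformly in $m$. Vitali's theorem gives the extension to $\operatorname{Re}\kappa>\kappa_0$, and $\kappa_0$ is arbitrary.

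At a given κ, take $\kappa_0=\frac12\operatorname{Re}\kappa$ and $\theta=\epsilon/3$. This gives (13). For measure data, smooth the measure by a short heat flow and apply Vitali's theorem again. ∎

## III. Replica series and the free energy distribution function

We return to the line. Constants may now depend on ϱ, μ and $F$. For $b\in\mathbb C$, write the chaos expansion of the observable with noise amplitude $b$ as

$$\mathcal Z_b=1+\sum_{j\ge1}b^jI_j .$$

Let $\mathcal Z_{R,b}$ be the same observable on the circle $[-R/2,R/2)$, with the same noise and with ϱ restricted to this interval.

Paths that remain inside the interval contribute equally to both. The other paths have total free weight $O(e^{-cR^2})$. Apply (A.2) to the indicator of leaving the interval, and use the growth condition on ϱ. For bounded $b$ this gives

$$\|\mathcal Z_b-\mathcal Z_{R,b}\|_2\le Ce^{-cR^2}. \tag{14}$$

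For κ in a bounded subset of $[0,\infty)$ we also have

$$\mathbf E(\mathcal Z+\mathcal Z^{-1})^n\le e^{Cn^3},\qquad n\ge1. \tag{15}$$

The positive moments follow from (A.3). For the negative ones we use the theorem of Moreno Flores [15]: at fixed coupling and endpoints, the fundamental solution on the line satisfies $\mathbf P(G/P<e^{-r})\le Ce^{-cr^2}$. By shear and scaling, the law of $G/P$ depends only on $\kappa\sqrt{t-s}$. The kernel at smaller coupling is a conditional expectation of the kernel at larger coupling, and $\mathcal Z$ is an average of values of $G/P$. Jensen's inequality therefore gives (15).

**Continuation to the half-plane.** To apply Proposition 5 we must truncate $F$. Put $\zeta=z+1/z$, $m=\lceil R^{2/3}\rceil$ and $\Lambda=e^{C'R^{4/3}}$, with $C'$ large. Define

$$F_R=F\chi^{D+1},\qquad\chi=1-\Big(\frac\zeta{\Lambda+\zeta}\Big)^m .$$

Since $\operatorname{Re}\zeta>0$, we have $|\chi|\le\min(2,m\Lambda/|\zeta|)$. Hence

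$$|F_R(z)|\le e^{CR^{4/3}}(|z|+|z|^{-1})^{-1}.$$

By Cauchy's estimate, $F_R$ has Lipschitz constant $e^{CR^{4/3}}$ on $(0,\infty)$. We also have $|1-\chi|\le|\zeta/\Lambda|^m$. Thus $|F-F_R|\le Ce^{-R^2}$ on the disc $|z-1|\le1/2$, and (15) gives $\mathbf E|F-F_R|(\mathcal Z)\le Ce^{-R^2}$.

Let $\Phi_R(\kappa)=\mathbf EF_R(\mathcal Z_{R,\sqrt\kappa})$ for $\kappa>0$. By (14), $|\Phi-\Phi_R|\le Ce^{-cR^2}$ on bounded positive intervals. By Proposition 5, $\Phi_R$ continues to the half-plane, with

$$\log|\Phi_R|\le CR^{4/3}+CR^{3/2}|\kappa|^{14}\epsilon^{-29}.$$

Fix κ with $\arg\kappa\ge0$; the other case is symmetric. In the variable $\log\kappa'$, consider the rectangle

$$\big|\log|\kappa'/\kappa|\big|\le1,\qquad 0\le\arg\kappa'\le\arccos(\epsilon/2).$$

Seen from κ, its real side has harmonic measure at least $c\epsilon$. The two-constants theorem gives

$$\log|\Phi_{2R}(\kappa)-\Phi_R(\kappa)|\le-c\epsilon R^2+CR^{4/3}+CR^{3/2}|\kappa|^{14}\epsilon^{-29}. \tag{16}$$

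So $\Phi_{2^jR}$ converges locally uniformly in the half-plane. This proves (i).

**Expansion at weak disorder.** Suppose that $|\kappa|$ is small and $\epsilon\ge|\kappa|^{1/3}$, which is the region in (ii). Choose $R=|\kappa|^{-7/10}$. Then

$$\epsilon R^2\ge|\kappa|^{-16/15},\qquad R^{4/3}=|\kappa|^{-14/15},\qquad R^{3/2}|\kappa|^{14}\epsilon^{-29}\le1 .$$

Summing (16) over $2^jR$ gives $|\Phi(\kappa)-\Phi_R(\kappa)|\le Ce^{-c/|\kappa|}$.

Put $\rho=2|\kappa|^{1/2}$. Let $Z_b$ be the solution on the circle with amplitude $b$, so that $Z_0$ is the heat flow. Let $T$ be the first time at which

$$\sup_{|b|\le\rho,\ x}|Z_b(t,x)/Z_0(t,x)-1|=\tfrac14 ,$$

with $T=\infty$ if this does not happen by time 1. This stopping time does not depend on $b$.

Cauchy's formula bounds $\sup_{|b|\le\rho}K_b$ by twice the mean of $K_b$ on $|b|=2\rho$. Lemma 1(a), with $q=c/\rho^2$, and Markov's inequality then give

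$$\mathbf P(T\le1)\le R^{14}e^{-c/|\kappa|}.$$

Put $a_b=\int_{t\le T}Z_b\,d\mu$, and define φ using $F_R$. For $0<b<\rho$, the strong Markov property says that

$$\Phi_R(b^2)=\mathbf E[F_R(\mathcal Z_{R,b});T=\infty]+\mathbf E[\phi_{b^2}(T,a_b,Z_b(T));T\le1]. \tag{17}$$

Up to time $T$ all phases are smaller than $\pi/8$. By Proposition 5, both sides of (17) are therefore holomorphic for $|b|<\rho$, $|\arg b|<\pi/4$. So (17) holds at $b=\sqrt\kappa$. There its last term is at most $e^{CR^{4/3}}\mathbf P(T\le1)\le Ce^{-c/|\kappa|}$.

Let $\Theta=\sup_j|I_j|^{1/j}$. Appendix A gives $\|I_j\|_q\le(Cq)^{j/2}$. Markov's inequality with $q=cr^2$, summed over $j$, yields

$$\mathbf P(\Theta>r)\le Ce^{-cr^2},\qquad\mathbf E\Theta^{2n}\le C^nn!\,.$$

On $\{|b|\Theta\le1/8\}$, and on $\{T=\infty\}$ respectively, $\mathcal Z_b$ and $\mathcal Z_{R,b}$ lie in $|z-1|\le1/2$. In that disc $F$ is bounded and Lipschitz. Combining (14) and (17), we obtain

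$$\Phi(\kappa)=\mathbf E\big[F(\mathcal Z_b);\,|b|\Theta\le\tfrac18\big]+O(e^{-c/|\kappa|}),\qquad b=\sqrt\kappa. \tag{18}$$

Write $F(\mathcal Z_b)=\sum_jf_jb^j$ near $b=0$. Since $|\mathcal Z_b-1|\le1/3$ when $|b|\Theta\le1/4$, we have $|f_j|\le C(4\Theta)^j$. Treating the event in (18) and its complement separately gives

$$\Big|F(\mathcal Z_b)1_{\{|b|\Theta\le1/8\}}-\sum_{j<2n}f_jb^j\Big|\le C(8|b|\Theta)^{2n}.$$

The odd coefficients have mean zero, by the symmetry $\xi\to-\xi$. The coefficient $f_{2n}$ involves only $(\mathcal Z_b-1)^l$ with $l\le2n$. Expanding these powers binomially gives $\mathbf Ef_{2n}=a_n[F]$. For $F=z^N$ this also proves that $a_n(N)$ is a polynomial of degree at most $2n$.

Since $e^{-c/|\kappa|}\le n!\,(|\kappa|/c)^n$, we obtain (4) for small κ, and also $|a_n[F]|\le C^{n+1}n!$. The rest of the region in (ii) is compact in the half-plane, and there (4) follows by enlarging $C$.

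**Summation.** Appendix C derives (iii) from (i) and (ii) alone. This gives the uniqueness statement and completes the proof of the theorem.

For the corollary take $F(z)=e^{-sz}$. Equations (3) and (5) give the Laplace transform of $\mathcal Z$. Equality of the entire functions (2) on an interval gives equality of their coefficients. Taking $\mu=\sum_is_i\delta_{(t_i,x_i)}$ with $s_i>0$ gives the joint Laplace transform. ∎

## IV. Conclusions

The ambiguity in the number of replicas disappears once the dependence on the disorder strength is retained. Every order has a unique polynomial continuation, and the summed series leaves no undetermined nonperturbative term. For the point-to-point polymer, the sum (5) is therefore the Fredholm determinant of [3–6], whose large-κ limit is the Tracy–Widom law. The same summation works for all the initial data and observables considered here, whether or not the Bethe sums can be performed.

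For point and flat initial data, the law of $Z(t,0)/\mathbf EZ(t,0)$ depends only on $\kappa\sqrt t$. Every cumulant of the KPZ height at the origin is thus real analytic for $t>0$, and is determined at all times by its short-time expansion.

The result has three limits. We have not shown that $B$ grows at most exponentially, so we do not claim that the factor $e^{-\delta\tau^4}$ can be omitted. We treat one initial measure at a time. Finally, we do not justify the individual steps of other resummations, such as the Airy linearization in [3]. The theorem supplies a test for their outcome: a candidate function is the true answer exactly when it satisfies (i) and (ii).

## Appendix A: Random propagators

### 1. Bridges

Let $\langle\cdot\rangle$ denote the average over a Brownian bridge γ from $(s,y)$ to $(t,x)$, on $\mathbb R$ or $\mathbb T$. Given the path up to time $r$, the density of $\gamma_{r'}$ is at most

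$$C\big[(r'-r)^{-1/2}+(t-r')^{-1/2}\big].$$

On the circle this follows by conditioning on the winding number.

Let $I$ be a time interval and $f\ge0$. Given the past of $I$, the mean of $\int_If(r,\gamma_r)dr$ is at most $C|I|^{1/4}\|f\|$. The corresponding mean of the intersection local time $\mathcal L$ of two independent bridges is at most $C|I|^{1/2}$.

Khas'minskii's lemma bounds the exponential moment by 2 when such conditional means are at most $1/2$. Applying it on sufficiently short subintervals gives

$$\Big\langle e^{\int_If}\Big\rangle\le2e^{C|I|\,\|f\|^4},\qquad\langle e^{a\mathcal L}\rangle\le2e^{Ca^2(t-s)}. \tag{A.1}$$

### 2. Moments

Take the noise $b_0\xi+b_1\xi'$, with ξ and $\xi'$ independent, and put $\lambda=|b_0|^2+|b_1|^2$. For a bounded weight $X(\gamma)$, let

$$Q_X=\big\langle X\,{:}\,e^{\int(b_0\xi+b_1\xi')(r,\gamma_r)dr}\,{:}\,\big\rangle$$

be the Wick exponential, defined by its chaos series. Then $Q_1=G/P$, and $G$ satisfies the Chapman–Kolmogorov identity, as in [16].

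The $j$-th term of $Q_X$ has second moment

$$\frac{\lambda^j}{j!}\big\langle X(\gamma)\overline{X(\gamma')}\mathcal L^j\big\rangle\le\langle|X|^2\rangle\frac{(C\lambda\sqrt{t-s})^j}{\sqrt{j!}},$$

by Cauchy–Schwarz and (A.1). Hypercontractivity bounds its $L^q$ norm by $q^{j/2}$ times its $L^2$ norm. Summing over $j$, we get for $q\ge2$

$$\|Q_X\|_q\le Ce^{Cq^2\lambda^2}\langle|X|^2\rangle^{1/2}, \tag{A.2}$$

$$\|Q_1-1\|_q\le C\sqrt{q\lambda}\,e^{Cq^2\lambda^2}(t-s)^{1/4}. \tag{A.3}$$

### 3. Uniform bound

Let $G$ be a random kernel on $\mathbb T$ satisfying the Chapman–Kolmogorov identity. Write $H=G/P-1$ and $\mathbf e=(s,y,t,x)$. Suppose that $\|H(\mathbf e)\|_{3q}\le h(t-s)^{1/4}$, with $q\ge224$ and $h\le h_0$. We show that $G$ has a continuous version with

$$\|K(G)\|_q\le C(h_0)\,hR^{14/q}. \tag{A.4}$$

For $\sigma\le(t-s)/8$, factor $G$ at the times $s+\sigma$ and $t-\sigma$. By Hölder's inequality,

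$$\big\|H(\mathbf e)-\langle H(s+\sigma,\gamma_{s+\sigma},t-\sigma,\gamma_{t-\sigma})\rangle\big\|_q\le Ch\sigma^{1/4}.$$

Keep these two intermediate times fixed and vary $\mathbf e$. The logarithmic derivatives of the heat kernels involved are $O(R^2/\sigma^2)$. The law of the two intermediate points is therefore Lipschitz in total variation with that constant. Hence

$$\|H(\mathbf e)-H(\mathbf e')\|_q\le Ch\sigma^{1/4}\quad\text{if }|\mathbf e-\mathbf e'|\le(\sigma/R)^3 .$$

On the set where $t-s\in[\tau,2\tau]$, chain along nets of mesh $(2^{-j}\tau/R)^3$. They have at most $C(2^jR/\tau)^{14}$ points. We obtain continuity and

$$\|\sup|H|\|_q\le Ch\,\tau^{1/4}(R/\tau)^{14/q}.$$

Dividing by $\tau^{1/8}$ and summing over dyadic τ proves (A.4).

Together with (A.3), this gives the bound in Lemma 1(a). For fixed $q$ it also bounds $\|K_b\|_q$ on every disc in $b$. By Cauchy's formula, the series in $b$ then converges almost surely in the norm defining $K$, locally uniformly in $b$.

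### 4. Finite-dimensional approximation

Let $\Pi''$ project onto the first $2m+1$ spatial Fourier modes. Let $\Pi'$ average over $n\ge m$ equal time intervals. Put $\Pi=\Pi'\Pi''$, $V_m=\operatorname{ran}\Pi$, $\xi_m=\Pi\xi'$ and $c_m=(2m+1)/R$.

Write $\delta_\gamma=1_{[s,t]}(r)\,\delta_{\gamma_r}$. Then

$$\Delta(\gamma):=c_m(t-s)-\|\Pi\delta_\gamma\|^2=\|(1-\Pi')\Pi''\delta_\gamma\|^2\in[0,c_m(t-s)].$$

We can choose $n=n(m)$ so that $\langle\Delta^2\rangle^{1/2}\le\sqrt{t-s}/m$ for all endpoints. For $t-s\le(mc_m)^{-2}$ this is automatic. The remaining bridges form a tight family, and $\Delta\to0$ as $n\to\infty$, uniformly on equicontinuous sets of paths.

Take $b_0=\sqrt{\kappa_0}$, $b_1=\sqrt{\kappa_1}$ and $X=e^{-\kappa_1\Delta/2}$. The Feynman–Kac formula gives

$$G^{g_m}/P=\mathbf E[Q_1+Q_{X-1}\mid\xi,\Pi\xi'].$$

Since $\operatorname{Re}\kappa_1>0$, we have $|X-1|\le|\kappa_1|\Delta/2$. Thus (A.2) and (A.3) verify the hypothesis of (A.4) with $q=1680$ and $h=C\sqrt\lambda$. This proves (6).

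As $m\to\infty$, we have $Q_{X-1}\to0$ in $L^2$ and $\Pi\to1$ strongly. So $G^{g_m}/P\to Q_1$ in $L^2$, which completes Lemma 1(b).

## Appendix B: Control of the phase

### 1. A maximal inequality

**Lemma 6.** *There are absolute constants $C$ and $C_1\ge4$ such that, for $0<\tau\le1$, continuous $U>0$ on $\mathbb T$ and $f\ge0$ on $[0,\tau]\times\mathbb T$,*

$$\big|\{x:P^f_{0,\tau}U(x)>C_1P_{0,\tau}U(x)\}\big|\le C\tau\log^2(eR/\tau)\,\|f\|^2. \tag{B.1}$$

The estimate is uniform in $U$. This is needed because the solution can develop arbitrarily large slopes.

*Proof.* Lift all functions periodically to $\mathbb R$. Then $P^fU(x)/PU(x)=\langle e^{\int f}\rangle_x$, where the path is a bridge to $x$ whose starting point has law

$$\omega_x(dy)\propto e^{xy/\tau-y^2/2\tau}U(y)\,dy .$$

The median $\bar y(x)$ of $\omega_x$ is continuous and increasing. For $x'>x$ and $l>0$, comparison of the densities of $\omega_x$ and $\omega_{x'}$ gives

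$$\omega_x\{y\ge\bar y(x')+l\}\le\frac{\omega_x\{y\ge\bar y(x')+l\}}{\omega_x\{y\le\bar y(x')\}}\le e^{-l(x'-x)/\tau}. \tag{B.2}$$

The analogous bound holds on the left.

Suppose first that $f$ is supported in a layer $\sigma\le s\le2\sigma\le\tau$. The lines

$$\ell_x(s)=(1-s/\tau)\bar y(x)+(s/\tau)x$$

satisfy $\ell_{x'}-\ell_x\ge(\sigma/\tau)(x'-x)$ in this layer. Put $r=\tau/\sqrt\sigma$. Use (B.2) with $x'=x+mr$ and $l=m\sqrt\sigma$, together with the Gaussian tail of the bridge fluctuations. With probability at least $1-Ce^{-cm^2}$, the path stays between $\ell_{x-3mr}$ and $\ell_{x+3mr}$ throughout the layer.

Define a periodic measure by

$$\nu([x,x'])=\int_\sigma^{2\sigma}\int_{\ell_x(s)}^{\ell_{x'}(s)}f^2 .$$

Its mass per period is $\|f\|^2$. By the Hardy–Littlewood inequality, its maximal function is at most $c_1/\tau$ outside a set of measure $C\tau\|f\|^2/c_1$.

Fix $x$ outside that set. The restriction $f_m$ of $f$ to the $m$-th region above has $\|f_m\|^2\le6c_1m/\sqrt\sigma$. By (A.1),

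$$\langle e^{2\int f_m}\rangle_x\le2e^{Cc_1^2m^2}.$$

Decompose according to the smallest region containing the path and apply Cauchy–Schwarz. For small $c_1$ the sum over $m$ converges, and $\langle e^{\int f}\rangle_x\le C_1$.

Next suppose that $f$ is supported in $s\le\tau^2/R^2$. If $\tau\|f\|^2\le R$, then (A.1) on the circle gives the same bound for every $x$. Otherwise the whole circle has measure at most $\tau\|f\|^2$.

In general, cut $[0,\tau]$ into $J\le C\log(eR/\tau)$ layers of these two kinds. Apply the preceding bounds to $Jf$ on each layer, and combine them by Hölder's inequality. ∎

### 2. Proof of Lemma 2

Fix $0<\tau\le1$. For a point $(t,x)$ put

$$t_0=\max(t_*,t-\tau),\qquad U=|Z(t_0,\cdot)|,\qquad U_0=P_{t_0,t}U(x).$$

Call the point *τ-quiet* if $P^{12|u|}_{t_0,t}U(x)\le C_1U_0$. Integrating (B.1) over $t$, we see that the other points occupy an area at most

$$C\tau^2\log^2(eR/\tau)\,\|u\|^2. \tag{B.3}$$

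Assume $\delta:=K\tau^{1/8}\le1$. We claim that at a quiet point

$$d\ge c\eta\tau^{1/16}-C\delta,\qquad\text{and}\qquad d\ge c-C\delta\ \text{ if }t_0=t_*. \tag{B.4}$$

Put $v=-3|u|-1/\tau$. Termwise comparison of Dyson series gives

$$|G^v-P^v|\le2\delta P^{2|v|},\qquad|Z(s)|\le2P_{t_0,s}^{2|u|}U .$$

Write Duhamel's formula relative to $G^v$, and replace $G^v$ by $P^v$:

$$Z(s)=P^v_{t_0,s}Z(t_0)+\int_{t_0}^sP^v_{r,s}\big[(u-v)Z\big](r)\,dr+e(s). \tag{B.5}$$

Since $|u-v|\le2|v|$, the Feynman–Kac formula gives $|e(s)|\le C\delta P^{4|v|}_{t_0,s}U$. Quietness and Jensen's inequality then imply

$$P^v_{s,t}|e(s)|(x)\le C\delta U_0,\qquad|Z(t,x)|\le CU_0,\qquad P^v_{t_0,t}U(x)\ge cU_0. \tag{B.6}$$

Consider the real-linear functional $Y(z)=|z|\sin(\pi/4-\arg z)$, which is positive in the cone. We have

$$Y\big((u-v)Z\big)\ge(2|k|+1/\tau)\,Y(Z)-k|Z|\cos(\pi/4-\arg Z).$$

If $\arg Z\ge0$, the right side is at least $c|Z|(d/\tau+|k|)$. If $\arg Z<0$, then $Y(Z)\ge|Z|/\sqrt2$, and it is at least $c|Z|/\tau$. By (7), $d+\tau|k|\ge c\eta\tau^{1/16}$ for every $d$. In both cases, therefore,

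$$Y\big((u-v)Z\big)\ge c\eta\tau^{1/16}|Z|/\tau. \tag{B.7}$$

The same holds for the reflected functional $Y(\bar z)$. Adding the two inequalities shows that $\operatorname{Re}[(u-v)Z]\ge0$.

Take the real part of (B.5), apply $P^v_{s,t}$ and use (B.6). This gives

$$P^v_{s,t}|Z(s)|(x)\ge(c-C\delta)U_0\qquad(t_0\le s\le t).$$

Now apply $Y$ to (B.5) at $s=t$. If $t-t_0=\tau$, the integral term and (B.7) give

$$Y(Z(t,x))\ge(c\eta\tau^{1/16}-C\delta)U_0 .$$

If $t_0=t_*$, the first term gives $Y(Z(t,x))\ge(c-C\delta)U_0$. Repeating this for the reflected functional and dividing by $|Z(t,x)|\le CU_0$ proves (B.4).

For $j\ge0$ let

$$S_j=\{(t,x):d\le2^{-j}\eta\},\qquad\tau_j=\min\{1,(C_22^{-j})^{16}\}.$$

Choose $C_2$ large and then $C_3$ large. If $2^j\ge C_3K/\eta$, then $K\tau_j^{1/8}\le C_2^22^{-j}\eta/C_3$. So (B.4) shows that no point of $S_j$ is $\tau_j$-quiet. When $\tau_j=1$ we use here the second bound in (B.4) and the smallness of η. By (B.3), for these $j$,

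$$|S_j|\le C2^{-32j}(j+\log R)^2\|u\|^2 .$$

The feedback vanishes outside $S_0$, and $|k|\le\eta2^{15(j+1)}$ on $S_j\setminus S_{j+1}$. The indices with $2^j<C_3K/\eta$ contribute at most $CR\eta^2(K/\eta)^{30}$ to $\|k\|^2$. Summing over the other indices gives

$$\|k\|^2\le C\eta^2\log^2R\,\big(\|p\|^2+\|k\|^2\big)+CR\eta^{-28}K^{30}.$$

The left side is finite by continuity. If $c_0$ is small, then $C\eta^2\log^2R\le\theta^2/2$, and (8) follows.

Finally, (A.1) shows that all points are $\tau_j$-quiet once $\tau_j\|u\|^4\le c$. By (8), $S_j$ is therefore empty for some $j$ depending only on $\|p\|$, $K$, $\eta$ and $R$. ∎

## Appendix C: Summation of the series

Assume (i) and (ii), and put $g(w)=\Phi(1/w)/w$. This function is holomorphic for $\operatorname{Re}w>0$. In the region $\operatorname{Re}w\ge|w|^{2/3}$ it has the expansion $\sum_na_n[F]w^{-n-1}$, with remainders bounded by $C^{n+1}n!\,|w|^{-n-1}$. The series $B$ converges in a disc of radius larger than some $\rho>0$.

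Fix κ > 0 and $0<w_0<1/2\kappa$. Let $\Gamma_+$ run from $w_0$ to infinity in the first quadrant, eventually along $\operatorname{Re}w=|w|^{2/3}$. Let $\Gamma_-$ be its mirror image, oriented towards $w_0$. Define

$$B_\pm(\tau)=\frac1{2\pi i}\int_{\Gamma_\pm}e^{\tau w}g(w)\,dw,\qquad\pm\operatorname{Im}\tau>0 .$$

On $\Gamma_\pm$, the truncated Laplace transform $g_\pm(w)=\int_0^{\mp i\rho}e^{-\sigma w}B(\sigma)d\sigma$ has the same expansion as $g$, with remainders of the same form. Choosing $n$ proportional to $|w|$ gives $|g-g_\pm|\le Ce^{-c|w|}$. Integrating $g_\pm$ explicitly, we find

$$B_\pm(\tau)=\pm\frac1{2\pi i}\int_0^{\mp i\rho}\frac{B(\sigma)e^{(\tau-\sigma)w_0}}{\sigma-\tau}\,d\sigma+\frac1{2\pi i}\int_{\Gamma_\pm}e^{\tau w}(g-g_\pm)\,dw. \tag{C.1}$$

The last integral is holomorphic for $\pm\operatorname{Im}\tau>-c$. So $B_\pm$ continues across both real half-axes, with at most a logarithmic singularity at zero. In the closed quadrant $\operatorname{Re}\tau\ge0$, $\pm\operatorname{Im}\tau\ge0$, and for $|\tau|\ge1$, it is bounded by $Ce^{C|\tau|^3}$. This follows by maximizing $|\tau||w|^{2/3}-c|w|/2$ over $w$.

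For $\tau<0$ we have $B_++B_-=0$, by closing the contour to the right. By (C.1) and the Plemelj formula, this sum jumps by $B$ across the imaginary axis near zero. Hence $B_++B_-$ continues $B$ along the positive axis, and it has the growth stated in (iii).

It remains to evaluate

$$\int_0^\infty e^{-\tau/\kappa-\delta\tau^4}B_\pm(\tau)\,d\tau .$$

The growth bound allows us to rotate this integral to $\arg\tau=\pm\pi/16$. For τ on that ray, deform $\Gamma_\pm$ to the ray $\Gamma'_\pm$ through $w_0$ with $\arg(w-w_0)=\pm15\pi/32$, keeping its orientation. On these rays

$$\operatorname{Re}[\tau(w-1/\kappa)]\le-c|\tau|(1+|w|),\qquad g(w)=O(1/|w|).$$

The double integral thus converges absolutely even at $\delta=0$. We let $\delta\downarrow0$, integrate in τ, and add the two signs. The result is

$$\frac1{2\pi i}\int_{\Gamma'_-\cup\Gamma'_+}\frac{g(w)}{1/\kappa-w}\,dw=g(1/\kappa)=\kappa\,\Phi(\kappa),$$

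which is (5). ∎
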